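# The Price of One Slot per Cycle in Multi-Resolution Medium Access Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-resolution medium access control (MAC), a station whose local load is $k$ transmits in one of $2^{\lceil\log_2k\rceil}$ equal slots, and may receive little more than half of the share $1/k$. This paper asks how much of the loss can be removed by cutting the cycle differently. It is shown that the logarithmic cuts of de Bruijn and Erdős give every station one collision-free slot longer than $1/(k\ln4)\approx0.721/k$, using exactly $k$ states. Here $k$ is one plus the core number of the station in the conflict graph. If that graph is chordal, as it is for broadcast in one-dimensional networks, $k$ may be lowered to the local clique number.

The main result is a matching converse for the core number. For every larger constant, there is a multicast network, with listen-only stations, in which no schedule with one slot per cycle attains that constant, even if the slots are placed centrally and are not nested. For one-dimensional broadcast, the same constant is optimal among slot structures that let stations choose greedily from one end of the network to the other. Finally, as $k\to\infty$, two slots per cycle attain the constant $0.758$, and $r$ slots attain $1-2/\ln(2r)$.

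## I. Introduction

Stations in a wireless network can avoid collisions by dividing time into cycles and transmitting in different parts of each cycle. Stations in crowded areas must settle for short slots, whereas those in sparse areas can afford long ones. Slots of different lengths therefore have to fit together.

Hui, Guo and Berry [1] achieve this with *multiple resolutions*. A station computes a local measure $k$ of contention, which we call its *load*. It divides the cycle into $2^{\lceil\log_2k\rceil}$ equal slots and uses one of them. A fine slot never straddles two coarse slots, so a neighbor with a larger load blocks only one choice. The price is a factor of up to two in rate, which appears in [1] as an oscillation of the throughput with the node density. It is remarked in [1] that ternary or unequal slots could also be used, provided that they are nested. This raises two questions. Which slot structure guarantees the largest fraction of the share $1/k$? Is anything gained by giving up nesting?

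The factor of two recurs in related work. Motskin *et al.* [2] and Cornejo and Kuhn [3], working with weaker communication models, assign intervals of length about $1/(2(d+1))$, where $d$ is the largest degree nearby. Amir *et al.* [4] obtain periodic schedules by rounding degrees up to powers of two. Herman and Tixeuil [5] and Kuhn [6] instead let a station transmit many times per cycle. For a single slot and the loads studied here, we know of no earlier constant above $1/2$.

Nested partitions of a circle are a classical subject. De Bruijn and Erdős [7] showed that if a circle of unit length is cut at one point after another, and $\mu_k$ is the shortest length among the $k$ pieces, then $\liminf k\mu_k\le1/\ln4$. They attained this bound with the points $\log_2(2k-1)\bmod1$; see also [8]. Recent work treats finite sequences and multiway splitting [9], as well as sums of consecutive pieces [10]. The same constant arises in dynamic fair division with one disruption per arrival [11]. We take our slots from [7]. However, the upper bounds in these works follow a single allocation as it is successively divided. The slots used across a network may overlap arbitrarily, and Section IV-A shows that such slots can have lengths which no nested partitions provide. A converse for networks needs a different argument.

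The paper establishes the following.

1. In Section III, logarithmic slots are shown to raise the guaranteed fraction from $1/2$ to $1/\ln4$. The load is the local clique number for chordal conflict graphs, and one plus the core number for arbitrary ones. The broadcast protocol of [1] still converges. In one-dimensional Poisson networks, the expected throughput of a station away from the boundary tends to one as the density grows.
2. In Section IV, the bound of [7] is extended from nested partitions to arbitrary finite families of arcs. This yields two converses. For one-dimensional broadcast, no slot structure that supports greedy selection beats $1/\ln4$. For multicast with the core-number load, no schedule with one slot per cycle beats it in the worst case.
3. In Section V, the loss is traced to the use of a single slot. For large loads, two slots per cycle already exceed $1/\ln4$, and the constant tends to one as more slots are allowed.

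## II. System Model

A network is a finite undirected graph $G$. Let $N[v]$ consist of station $v$ and its one-hop peers. Time is divided into synchronized cycles, each identified with the circle $\mathbb R/\mathbb Z$. An *arc* is a half-open interval of this circle with positive length. It may wrap around the end of the cycle.

Each station has a set of intended receivers among its peers. A station without intended receivers only listens. Two transmitters *conflict* if one of them is an intended receiver of the other, or is a peer of such a receiver. This defines the *conflict graph* $H$ on the transmitters, and "neighbor" always refers to $H$. A schedule is *collision-free* if neighbors transmit at disjoint times.

For broadcast, $H=G^2$, which joins stations within two hops of each other. For multicast, any graph $H$ can occur. To realize it, replace each edge by a listener linked to its two endpoints, give each transmitter one further private listener, and let every transmitter address all its peers.

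We use two loads.

- The *clique load* $\omega_v$ is the size of the largest clique of $H$ containing $v$.
- The *core load* $\kappa_v$ is the largest $k$ such that $v$ lies in a subgraph of $H$ with minimum degree at least $k-1$.

Thus $\omega_v\le\kappa_v\le1+\deg_H(v)$. The number $\kappa_v-1$ is the core number of $v$, which can be found by repeated exchanges between neighbors [12]. The clique load is used in [1] when $H$ is chordal. For general graphs, [1] uses one plus the largest degree of $v$ or a neighbor of $v$, which is at least $\kappa_v$.

The core load comes with the smallest-last ordering of Matula and Beck [13]. Repeatedly delete a station of minimum degree from $H$, and list the stations in reverse order of deletion. Then

$$
v\text{ has at most }\kappa_v-1\text{ earlier neighbors, each with core load at least }\kappa_v. \tag{1}
$$

Indeed, when $v$ is deleted, its degree is the minimum degree of a subgraph containing it, which gives the first claim. For the second, take a subgraph $F\ni v$ of minimum degree at least $\kappa_v-1$. Just before the first deletion from $F$, the remaining graph has minimum degree at least $\kappa_v-1$, and it contains every station listed before $v$.

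If stations may transmit any number of times per cycle, (1) lets them take the shares $1/\kappa_v$ one after another. A complete graph shows that no larger constant is possible. This is the benchmark for schedules with one slot.

As in [1], a network is *one-dimensional* if its stations are ordered from left to right so that every $N[v]$ is a set of consecutive stations. We consider only broadcast on such networks. If $u$ is the leftmost member of $N[v]$, then

$$
\text{every neighbor of }v\text{ on its left lies in }N[u]. \tag{2}
$$

To see this, let such a neighbor $w$ lie in $N[x]$, where $x\in N[v]$. If $w$ is left of $u$, then $u$ lies between $w$ and $x$. Otherwise $w$ lies between $u$ and $v$. In both cases $w\in N[u]$.

Every $N[u]$ is a clique of $H$. Hence (2) implies that $H$ is chordal, that every clique lies in some $N[u]$, and that

$$
\omega_v=\max_{u\in N[v]}|N[u]|. \tag{3}
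$$

This is the one-hop rule of [1].

A *slot structure* is a sequence $\mathcal S_1,\mathcal S_2,\dots$ of finite nonempty sets of arcs. The state of a station with load $k$ is a member of $\mathcal S_k$, and a *configuration* lists the states of all transmitters. We do not require the arcs of $\mathcal S_k$ to be disjoint, nor do we bound their number. The *efficiency* of the structure is

$$
\liminf_{k\to\infty}\;k\min_{I\in\mathcal S_k}|I|.
$$

The structure of [1] has efficiency $1/2$.

## III. Logarithmic Slots

### A. Determining the slot boundaries

For positive integers $s$ and $k$, let

$$
J_s=[\log_2s,\ \log_2(s+1))\bmod1,\qquad \mathcal L_k=\{J_s:k\le s<2k\}.
$$

These are the partitions of [7]. Each $\mathcal L_k$ divides the cycle into exactly $k$ slots. Since $J_s$ is the disjoint union of $J_{2s}$ and $J_{2s+1}$, the partition $\mathcal L_{k+1}$ arises from $\mathcal L_k$ by splitting $J_k$. The inequalities $1/(s+1)<\ln(1+1/s)<1/s$ give

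$$
\frac1{k\ln4}<|I|<\frac1{k\ln2}\qquad\text{for all }I\in\mathcal L_k. \tag{4}
$$

A station can announce $J_s$ by the binary expansion of $s$ without its leading one, which has at most $\lceil\log_2k\rceil$ bits. Two slots overlap exactly when one string is a prefix of the other. The collision test of [1] is therefore unchanged, and the states are no longer than before.

**Theorem 1.** *Use the slots $\mathcal L_k$ with the loads $k_v=\kappa_v$ or, if $H$ is chordal, with the loads $k_v=\omega_v$. Then a collision-free configuration exists, and each transmitter $v$ has a slot longer than $1/(k_v\ln4)$.*

*Proof.* Let the stations choose in turn. Suppose that $v$ has $b-1$ earlier neighbors, and that $v$ and these neighbors all have loads at least $b$. Each of these neighbors uses part of a single slot of $\mathcal L_b$. Some slot of $\mathcal L_b$ is therefore free, and it contains a slot of $\mathcal L_{k_v}$ that $v$ can take.

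For core loads, the ordering in (1) has the required property. A chordal graph has an ordering in which each station forms a clique with its earlier neighbors [14], and this ordering has the property for clique loads. The bound on the length is (4). ∎

### B. Convergence of the multi-resolution protocol

We next restate the voting protocol of [1] for broadcast. A slot is *idle in* $N[u]$ if no member of $N[u]$ transmits during any part of it. It is *contested in* $N[u]$ if two members transmit simultaneously during some part of it. Let $\epsilon\ge0$, and let $f$ satisfy $f(0)=0$ and $f(x)>0$ for $x>0$.

**Protocol 1** (from [1]; run independently by each station $v$ in every cycle)

1. Give every state of $v$ the weight zero.
2. For each $u\in N[v]$, distribute one vote. If $v$ overlaps no other member of $N[u]$, the vote goes to its current state. Otherwise it is split equally among the states of $v$ that are idle or contested in $N[u]$.
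3. If at least two states have positive weight, add $\epsilon$ to all weights.
4. Draw the next state with probability proportional to $f$ of its weight.

**Theorem 2.** *Consider broadcast with the slots $\mathcal L_k$. From any initial configuration, Protocol 1 almost surely reaches a collision-free configuration and remains there, in each of the following cases:*

1. *the network is one-dimensional, the loads are given by (3), and $\epsilon\ge0$;*
2. *the loads are as in Theorem 1, and $\epsilon>0$.*

*Proof.* A station without collisions keeps its state with probability one. Every station keeps its state with positive probability, since that state receives part of every vote. The Markov chain is finite, so it suffices to show that some collision-free configuration is always reachable.

Suppose that $v$ overlaps another member of $N[u]$, where $u\in N[v]$, and put $b=|N[u]|$. All members of $N[u]$ have loads at least $b$, and two of them lie in the same slot of $\mathcal L_b$. Some slot of $\mathcal L_b$ is thus idle in $N[u]$. It contains a state of $v$, and this state receives positive weight.

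In the first case we argue as in [1]. Let $v$ be the leftmost station that collides with a station on its left, and take $u$ as in (2). With positive probability, $v$ moves to a slot idle in $N[u]$ while all other stations stay. Afterwards, no station up to and including $v$ collides with a station on its left. Repeating this step removes all collisions.

In the second case, a colliding station has two states of positive weight, namely its current state and an idle one. By step 3, it can move to any state. As is usual for such algorithms [15], fix a collision-free target configuration, which exists by Theorem 1. Of two colliding stations, at least one is not in its target state. With positive probability it moves there while all others stay. This increases the number of stations in their target states, so finitely many such steps remove all collisions. ∎

The last argument also applies to multicast, under any rule in which stations without collisions stay and colliding stations independently choose each state with positive probability.

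### C. Throughput of dense one-dimensional networks

Let stations form a Poisson process of density $\lambda$ on a segment, with links between stations at distance at most one. Add a station $v$ at a fixed position at distance at least three from both ends, and use the loads (3). Let $\rho_v$ be the fraction of the cycle in which $v$ receives, minimized over all collision-free configurations.

Write $d=|N[v]|-1$. With one slot per station from the structure of [1], we have $\rho_v\le d\,2^{-\lceil\log_2(d+1)\rceil}$. Along the densities $2\lambda=2^l+2^{2l/3}$, this gives $\mathbb E\rho_v\le1/2+o(1)$. The simulations in [1] recover throughput by letting stations claim additional slots. With logarithmic slots, no additional slots are needed in the limit.

**Theorem 3.** *In this setting, the slots $\mathcal L_k$ give*

$$
\mathbb E\rho_v\ge1-\frac{20\sqrt\lambda+1}{\lambda\ln4}.
$$

*Proof.* Let $K$ be the largest load in $N[v]$. The $d$ peers of $v$ use disjoint slots, each of which is a union of slots of $\mathcal L_K$. Hence $v$ receives in at least $d$ of these $K$ slots, and (4) gives

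$$
1-\rho_v\le\frac{1-d/K}{\ln2}.
$$

Let $x$ be the position of $v$, let $P(t)$ count the Poisson points in $[x-3,x-3+t]$, and put $Z=\sup_{0\le t\le6}|P(t)-\lambda t|$. Doob's inequality gives $\mathbb EZ^2\le24\lambda$, so $\mathbb EZ\le5\sqrt\lambda$.

By (3), $K=|N[w]|$ for some $w$ within two hops of $v$. Therefore $K\le2\lambda+2Z+1$, while $d\ge2\lambda-2Z$. It follows that $1-d/K\le(4Z+1)/(2\lambda)$. Taking expectations completes the proof. ∎

## IV. Limits of One Slot per Cycle

### A. A blocking inequality

We first show that nesting is a real restriction. Measure the cycle in twelfths, and let

$$
\mathcal S_2=\{[0,5),[7,12)\},\qquad \mathcal S_3=\{[0,3),[4,7),[8,11)\},
$$

$$
\mathcal S_6=\{[0,2),[2,4),\dots,[10,12)\}.
$$

No slot meets two slots belonging to the same smaller load. By (1), these slots serve every conflict graph whose core loads lie in $\{2,3,6\}$. Yet there are no nested partitions into two, three and six pieces with lengths at least $5$, $3$ and $2$, respectively. The six pieces would all have length $2$, the three would all have length $4$, and the two would have lengths $4$ and $8$.

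We therefore cannot reduce to the nested case. The next theorem makes no assumption about how the arcs overlap.

**Theorem 4.** *Let $\ell_0\ge\ell_1\ge\dots\ge\ell_p\ge\ell_0/2>0$. For $0\le i\le p$, let $\mathcal A_i$ be a finite nonempty set of arcs of length at least $\ell_i$. Let $\beta_i$ be the least number of pairwise disjoint arcs from $\mathcal A_i\cup\dots\cup\mathcal A_p$ whose union meets every arc of $\mathcal A_i$. Then*

$$
2\sum_{i=0}^{p-1}(\ell_i-\ell_{i+1})(\beta_i-1)\le1. \tag{5}
$$

*Proof.* Say that the arcs of $\mathcal A_i$ have *level* $i$. An arc belonging to several of the sets is treated as a separate object at each level. A *packing* is a set of pairwise disjoint arcs. Any maximal packing in $\mathcal A_i$ meets every arc of $\mathcal A_i$, so $\beta_i$ is well defined.

We use one elementary fact twice.

> $(\ast)$ An arc that contains no member of a packing meets at most two members. If it meets two, it starts in one and ends in the next one in cyclic order.

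This holds because, once the arc passes the left endpoint of a member, it must end inside that member.

*Step 1: a well-separated packing at each level.* Fix $i$. We construct a packing $\mathcal T\subseteq\mathcal A_i$ with $|\mathcal T|\ge\beta_i-1$ and the following property: an arc of level above $i$ that contains no arc of $\mathcal A_i$ meets at most one member of $\mathcal T$.

Choose $B_0\in\mathcal A_i$, and rotate the circle so that its complement is $[0,z)$. Put $e_0=0$. For $j=1,2,\dots$, as long as some arc of $\mathcal A_i$ lies in $[e_{j-1},z)$, do the following.

- Let $T_j$ be such an arc with the smallest right endpoint.
- Consider the arcs of level at least $i$ that lie in $[0,z)$ and have their left endpoint in $T_j$. These include $T_j$. Let $B_j$ be one with the largest right endpoint, and call that endpoint $e_j$.

Suppose that the process makes $t$ steps. Both $T_j$ and $B_j$ lie in $[e_{j-1},e_j)$, so $\mathcal T=\{T_1,\dots,T_t\}$ and $\{B_0,\dots,B_t\}$ are packings.

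Take $I\in\mathcal A_i$ disjoint from $B_0$. Since the process has stopped, the left endpoint of $I$ lies in some $[e_{j-1},e_j)$ with $j\le t$. Its right endpoint is at least that of $T_j$, and so exceeds the left endpoint of $B_j$. Thus $I$ meets $B_j$. Hence $B_0,\dots,B_t$ meet every arc of $\mathcal A_i$, and $t+1\ge\beta_i$.

Now suppose that an arc of level above $i$ contains no arc of $\mathcal A_i$ but meets two members of $\mathcal T$. Apply $(\ast)$ to the packing $\{B_0,T_1,\dots,T_t\}$. The arc starts in some $T_j$ and ends in $T_{j+1}$. It therefore lies in $[0,z)$ and reaches beyond $e_j$, contrary to the choice of $B_j$.

*Step 2: one packing for all levels.* Among the packings made from all levels, consider those of the largest size $M$. Choose one, $\mathcal X$, with the fewest arcs of level $p$, then, subject to this, the fewest of level $p-1$, and so on. Let $M_i$ be the number of its arcs with level at most $i$. We claim that

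$$
M+M_i\ge2(\beta_i-1)\qquad\text{for every }i. \tag{6}
$$

Fix $i$, and take $\mathcal T$ from Step 1. Call a member of $\mathcal X$ *fine* if its level exceeds $i$, and *coarse* otherwise. For a packing $\mathcal U\subseteq\mathcal A_i$, let $\Gamma(\mathcal U)$ be the set of members of $\mathcal X$ that meet an arc of $\mathcal U$. Replacing $\Gamma(\mathcal U)$ by $\mathcal U$ in $\mathcal X$ gives another packing. The choice of $\mathcal X$ therefore implies that

$$
|\Gamma(\mathcal U)|\ge|\mathcal U|,\text{ with equality only if every member of }\Gamma(\mathcal U)\text{ is coarse.} \tag{7}
$$

In particular, a fine member of $\mathcal X$ contains no $I\in\mathcal A_i$, since $\mathcal U=\{I\}$ would violate (7). By Step 1, every fine member meets at most one arc of $\mathcal T$.

As in proofs of Hall's theorem, let $\mathcal U\subseteq\mathcal T$ be maximal with $|\Gamma(\mathcal U)|=|\mathcal U|$. It may be empty. Put $\mathcal X'=\mathcal X\setminus\Gamma(\mathcal U)$. By (7), $\mathcal X'$ has $M_i-|\mathcal U|$ coarse members and $M-M_i$ fine ones.

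For $I\in\mathcal T\setminus\mathcal U$, maximality and (7) give $|\Gamma(\mathcal U\cup\{I\})|\ge|\mathcal U|+2$. Thus $I$ meets at least two members of $\mathcal X'$, and so is contained in none of them. By $(\ast)$, every member of $\mathcal X'$ meets at most two arcs of $\mathcal T\setminus\mathcal U$. Counting the intersecting pairs gives

$$
2(|\mathcal T|-|\mathcal U|)\le2(M_i-|\mathcal U|)+(M-M_i),
$$

which proves (6).

*Step 3: total length.* The arcs of $\mathcal X$ are disjoint, so their lengths add up to at most one. Summation by parts and (6) give

$$
\begin{aligned}
1&\ge\ell_pM+\sum_{i=0}^{p-1}(\ell_i-\ell_{i+1})M_i\\
&\ge(2\ell_p-\ell_0)M+2\sum_{i=0}^{p-1}(\ell_i-\ell_{i+1})(\beta_i-1).
\end{aligned}
$$

Since $2\ell_p\ge\ell_0$, this proves (5). ∎

### B. Broadcast in one-dimensional networks

Call a slot structure *sequential* if the following holds in every one-dimensional network with the loads (3): any collision-free assignment of states to an initial segment of the stations extends to the next station. By reflection, the same is then true from right to left.

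The one-dimensional convergence proof of [1] is built on this property. By (2) and the proof of Theorem 1, logarithmic slots are sequential.

**Theorem 5.** *Every sequential slot structure has efficiency at most $1/\ln4$.*

*Proof.* Let $c$ be a positive number below the efficiency. Fix an integer $p\ge1$. For a large integer $q$, set

$$
k_i=(p+i)q,\qquad \mathcal A_i=\mathcal S_{k_i},\qquad \ell_i=c/k_i\qquad(0\le i\le p).
$$

These satisfy the hypotheses of Theorem 4. We claim that $\beta_i\ge k_i-p$. Given the claim, letting $q\to\infty$ in (5) yields

$$
2c\sum_{i=0}^{p-1}\frac1{p+i+1}\le1,
$$

and letting $p\to\infty$ yields $c\le1/\ln4$.

To prove the claim, write $k=k_i$. Suppose that $b\le k-p-1$ disjoint arcs from $\mathcal A_i\cup\dots\cup\mathcal A_p$ meet every arc of $\mathcal S_k$. Assign each of these arcs a load among $k_i,\dots,k_p$ for which it is a state, and let $j_1<\dots<j_h$ be the loads that occur. Then $j_1\ge k$ and $h\le p+1$, so $b+h\le k$.

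Build a network from three mutually disjoint cliques, placed from left to right.

- The first is $W=W_1\cup\dots\cup W_h$, in this order, where $W_a$ has one station for each of the given arcs of load $j_a$.
- The second consists of stations $u_1,\dots,u_h$.
- The third is a set $Y$ of $y_h$ stations, where $y_a=j_a-h-|W_a\cup\dots\cup W_h|$.

Note that $0\le y_1\le\dots\le y_h$. Link $u_a$ to $W_a\cup\dots\cup W_h$ and to the first $y_a$ stations of $Y$. Every set $N[v]$ is consecutive, so the network is one-dimensional.

We have $|N[u_a]|=j_a$. For $v\in W_a$, the set $N[v]=W\cup\{u_1,\dots,u_a\}$ has at most $k$ members. By (3), the stations of $W_a$ have load $j_a$. Give the stations of $W$ their corresponding arcs, and use sequentiality to complete a collision-free configuration.

Now add, on the left, a clique of $k-b-1\ge1$ new stations, each linked also to the leftmost station $w$ of $W$. The network remains one-dimensional, and $|N[w]|$ becomes $k$. The old members of $N[w]$ already had loads at least $k$, so no old load changes. No new conflict arises between old stations, because each new station has only one old peer.

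The new stations have load $k$ and conflict with all of $W$, so they have no free slot. The configuration of the old stations cannot be extended to the left. This contradicts sequentiality. ∎

Some restriction is necessary in Theorem 5. A central scheduler can lay arcs of lengths $1/\omega_v$ end to end around the cycle, in the order of the stations, as in a circular buffer. The result is collision-free: two conflicting stations and all stations between them lie in one set $N[u]$, whose arcs have total length at most one. We now show that central scheduling offers no such escape in arbitrary networks.

### C. Multicast in arbitrary networks

**Theorem 6.** *For every $c>1/\ln4$ and $a\ge0$, there is a multicast network, with listen-only stations, in which every collision-free assignment of one arc to each transmitter gives some transmitter $v$ an arc shorter than $c/(\kappa_v+a)$.*

*Proof.* Fix $c'$ with $1/\ln4<c'<\min(c,1)$. Choose $n$ so large that $c/(k+a)>c'/k$ for all $k\ge n$, and that

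$$
2c'\sum_{k=n}^{2n-1}\frac{k-1}{k(k+1)}>1. \tag{8}
$$

This is possible because the sum tends to $\ln2$. Then choose a positive integer $Q$ with $1/Q\le c/(k+a)-c'/k$ for $n\le k\le2n$.

By Section II, it suffices to construct the conflict graph. Start with no stations, and proceed in stages $k=2n,2n-1,\dots,n$. Stage $k$ has $Q+1$ rounds. In each round, for every set of at most $k-1$ stations present before the round, add a new station joined to exactly that set. The empty set is included.

A station $v$ of stage $k$ has $\kappa_v\le k$. Indeed, in any subgraph containing $v$, a most recently added station has degree at most $k-1$.

Suppose that a collision-free assignment gives every $v$ an arc of length at least $c/(\kappa_v+a)$. Shrink the arc of each station of stage $k$ to a subarc of length $c'/k$ whose left endpoint is a multiple of $1/Q$. There are only $Q$ such arcs. Hence some round of stage $k$ uses only arcs that appeared in earlier rounds of that stage. Fix such a round, and let $\mathcal A_{k-n}$ be the nonempty set of arcs used in stage $k$ before it.

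Take at most $k-1$ arcs from $\mathcal A_{k-n}\cup\dots\cup\mathcal A_n$. They are held by at most $k-1$ stations present before the chosen round. In that round, a station was joined to exactly these stations. Its arc belongs to $\mathcal A_{k-n}$ and avoids all the given arcs. Thus $\beta_{k-n}\ge k$.

Theorem 4, with $p=n$ and $\ell_{k-n}=c'/k$, now contradicts (8). ∎

Theorems 1 and 6 determine the worst-case price of one slot per cycle. In every network, all transmitters can simultaneously have the shares $1/\kappa_v$ if their transmissions may be divided freely. With one slot each, the largest fraction of these shares that can always be guaranteed is exactly $1/\ln4$. The networks in the converse are very large, and we do not claim that they are unit disk graphs.

## V. Extension to Several Slots per Cycle

A station can be given more time by combining several small slots. However, if these are scattered, it blocks several slots of a neighbor with a smaller load. We avoid this by keeping all slots of a station within one cell of a logarithmic partition in a larger base. Related partitions appear in [9].

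**Theorem 7.** *Every conflict graph has a collision-free schedule in which each transmitter $v$ uses at most two arcs, of total length at least*

$$
\frac5{6\ln3}\cdot\frac1{\kappa_v+4}. \tag{9}
$$

*For every $r\ge2$, it also has one in which each transmitter $v$ uses at most $r$ arcs, of total length at least*

$$
\Bigl(1-\frac2{\ln(2r)}\Bigr)\frac1{\kappa_v+A-1},\qquad\text{where }A=\sum_{t=2}^{2r}\Bigl\lfloor\frac{2r}t\Bigr\rfloor. \tag{10}
$$

*Proof.* For an integer $R\ge3$, define the *cells* $C_s=[\log_Rs,\log_R(s+1))\bmod1$. Then $|C_s|>1/((s+1)\ln R)$. Each $C_s$ is divided into $R$ consecutive *children* $C_{Rs},\dots,C_{Rs+R-1}$, each longer than $1/(R(s+1)\ln R)$.

The cells with $n\le s<Rn$ form a partition $\mathcal P_n$ of the cycle. If $n'\ge n$, every cell of $\mathcal P_{n'}$ either belongs to $\mathcal P_n$ or lies within one child of a cell of $\mathcal P_n$. In both constructions, the stations choose in the order (1).

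For (9), take $R=3$. Station $v$ sets $j=\lceil\kappa_v/5\rceil$ and uses one cell of $\mathcal P_{2j}$.

- The $3j$ cells with $s\ge3j$ have *capacity* one. A station using such a cell takes all of it.
- The $j$ cells with $s<3j$ have capacity two. A station using such a cell identifies its two ends and takes half of the resulting circle. This half consists of at most two arcs of the cycle.

In either case the length exceeds $1/(6j\ln3)$, which is at least (9).

Each earlier neighbor of $v$ transmits within one cell of $\mathcal P_{2j}$. The total capacity is $5j\ge\kappa_v$, so some cell holds fewer earlier neighbors than its capacity. If it holds none, $v$ can use it.

Otherwise the cell has capacity two and holds one earlier neighbor, with parameter $j'\ge j$. If that neighbor chose the same cell, then $s<3j'$, so it holds a half circle. If not, it transmits within one child. A child occupies at most half of the cell, because $(1+1/(3s))^2\le1+1/s$. In both cases a half circle remains free for $v$.

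For (10), take $R=2r$. Station $v$ sets $n=\lceil\kappa_v/A\rceil$, selects a cell $C_s\in\mathcal P_n$, and takes $t=\lceil(s+1)/n\rceil$ of its children. Any subset of $2r$ consecutive children forms at most $r$ arcs. The total length exceeds

$$
\frac1{Rn\ln R}\ge\frac A{R\ln R}\cdot\frac1{\kappa_v+A-1}.
$$

This is at least (10), since $A\ge\sum_{t=2}^R(R/t-1)\ge R\ln R-2R$.

Give the cell the capacity $\lfloor R/t\rfloor$. Each value $t=2,\dots,R$ occurs for exactly $n$ cells, so the total capacity is $nA\ge\kappa_v$. An earlier neighbor has a parameter $n'\ge n$, so it transmits within one cell of $\mathcal P_n$. There it touches either one child or $\lceil(s+1)/n'\rceil\le t$ children. Some cell holds fewer earlier neighbors than its capacity. That cell has at least $t$ untouched children, and $v$ takes $t$ of them. ∎

Since $5/(6\ln3)>0.758$ and $1/\ln4<0.722$, Theorem 6 with $a=4$ shows that the guarantee (9) is impossible with a single slot.

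## VI. Conclusion

We have shown that logarithmic slots raise the guarantee of multi-resolution MAC from $1/2$ to $1/\ln4$, with the same collision test and the same voting rule. This constant is optimal among sequential slot structures for one-dimensional broadcast. With the core load, it is also optimal in the worst case among all schedules with one slot per cycle for multicast.

Several questions remain open. We have not determined the best constant for centrally chosen slots when the conflict graph is chordal and the clique load is used, or for broadcast in the plane. For $r\ge2$ slots per cycle we have no converse, and we do not know whether the loss of order $1/\ln r$ is necessary. Finally, Theorem 2, like the convergence results of [1], gives no useful bound on the convergence time.
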